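\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mtheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dam}{Dam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cR}{\mathcal{R}}
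\newcommand{\bV}{\mathbf{V}}

\title{Quantum training data can be repaired and reused}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical training set can be analyzed repeatedly, and information theory
quantifies the statistical price of doing so. Quantum training data is usually
regarded as spent once a learner has measured it. We show that it can be
repaired. Take any learner that maps $m$ copies of an unknown state to a $k$-bit
hypothesis, and run it coherently on $m$ systems chosen at random from a pool of
$2m+1$ copies. A repair that does not depend on the state then returns all
$2m+1$ systems. Their \emph{damage}, the expected number that fail a fidelity
test against their purifications, is at most $k$. For a $k$-qubit hypothesis it
is at most $2k$. Neither bound depends on $m$ or on the dimension. Both follow
from a bound in terms of information and pool size that is optimal, in the worst
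case, up to a constant factor.

The bound composes: one pool of $2m$ copies can be lent to $T\le m^2/36$
adaptively chosen learners with $k$-qubit hypotheses, at total damage $O(Tk)$.
We deduce generalization bounds for bounded losses in which the empirical risk
is measured on the returned training pool itself. For permutation-invariant
learners and state-dependent repairs, we also show that the quantum mutual
information in the generalization bound of Caro et al.\ equals the least damage
per copy summed over pool sizes, up to a logarithmic factor in each term. The
repairs are explicit, but we do not claim that they are computationally
efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

Running an algorithm on a classical sample leaves the sample in place. We can
evaluate the resulting hypothesis on it, choose a second algorithm in light of
the first, and continue. The only limit is statistical, and it is governed by
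information. After $B$ bits have been extracted from $m$ examples, the bias of a
bounded empirical average is $O(\sqrt{B/m})$ \cite{DFH15,XR17,RZ20}.

Caro, Gur, Rouz\'e, Stilck Fran\c{c}a and Subramanian \cite{CGRSS24} brought this
viewpoint to learning from quantum data. They identified a basic difficulty:
training changes the data, so the hypothesis cannot in general be evaluated on
the systems from which it was learned. Their framework therefore provides a
separate test system, which may be entangled with the training system. Later
work retains this feature \cite{DWH26}. The question behind the difficulty
remains: how much of its training data does a quantum learner have to use up?
Particular measurements are known to be gentle. An arbitrary learner, however,
may scramble all $m$ of its inputs in order to output a single bit.

We show that the loss is governed by the information in the hypothesis, however
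many copies the learner touches. If the learner's workspace stays coherent and
some spare copies are available, almost all of the training data can be
recovered, without knowledge of the state. This continues to hold for an
adaptively chosen sequence of learners. Thus a budget of bits, which classically
limits overfitting, also limits the physical wear on quantum data.

\subsection{Main results}

We first describe the model, then state the damage bounds, and finally turn to
their consequences for learning. Logarithms are natural.

\subsubsection{Lending and repairing data}

\paragraph{Learners and pools.}
A \emph{learner} is a channel $\Lambda$ from $m$ copies of a finite-dimensional
system $A$ to a classical or quantum hypothesis system $H$. We hold a
\emph{pool} of $N>m$ independent copies of an unknown state $\rho$. We choose
$m$ of them in uniform superposition and run an isometric dilation of $\Lambda$
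on those. The hypothesis, whose state is exactly $\Lambda(\rho^{\otimes m})$,
is released. A \emph{repair} is a channel that takes everything else and returns
$N$ copies of the system $A$.

\paragraph{Damage.}
Let $\ket{\varphi}_{RA}$ purify $\rho$, so that each pool system $A_i$ starts
with a partner $R_i$. The \emph{damage} is the expected number of pairs $R_iA_i$
that fail the projective test for $\ket\varphi$. Up to normalization, this is the
energy used by Chen, O'Donnell, Pelecanos and Wright \cite{COPW26}, following
Pickl \cite{Pic11}. A system that passes with certainty has kept its state and
all of its outside entanglement, and it is independent of the hypothesis.

\paragraph{Information.}
Relative to a prior $\pi$ on $H$, a learner has an operator-valued likelihood
ratio. From it we define an \emph{information cost} $\hat I(\rho)$ and a
worst-case \emph{leakage} $\kappa\ge\hat I(\rho)$ (Definition~\ref{def:info}).
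For a classical learner and the best prior, $\hat I$ is the mutual information
$I(S;W)$ between sample and hypothesis used in \cite{XR17}. With the uniform
prior, $\kappa\le k\log 2$ for a $k$-bit hypothesis and $\kappa\le 2k\log2$ for
a $k$-qubit hypothesis.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Object & Notation\\
\midrule
Example, its purifying system, hypothesis & $A$, $R$, $H$\\
Copies used by a learner, copies in the pool & $m$, $N$\\
Slack of the pool & $h(m,N)=\sum_{n=m+1}^{N}1/n$\\
Information cost, leakage & $\hat I(\rho)$, $\kappa$\\
\bottomrule
\end{tabular}
\caption{Notation used in the main results.}
\end{table}

\subsubsection{Damage bounds}

Our first result concerns a single learner. The slack $h(m,N)$ is roughly
$\log(N/m)$.

\begin{mtheorem}[Repair after one learner. Informally stated; see
Theorem~\ref{thm:one}]\label{m:one}
For every learner on $m$ copies, every full-rank prior and every $N>m$, there is
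a repair such that, for all states $\rho$,
\[
  \mathrm{damage}\le \frac{\hat I(\rho)}{h(m,N)} .
\]
In particular, for $N=2m+1$ the damage is at most $k$ for a $k$-bit hypothesis
and at most $2k$ for a $k$-qubit hypothesis.
\end{mtheorem}

Few spare copies are needed. For $1\le k\le m$, a pool of
$m+\lceil\sqrt{mk}\,\rceil$ copies gives damage $O(\sqrt{mk})$. So a hypothesis
of $o(m)$ bits can be learned from $(1+o(1))m$ copies at damage $o(m)$.

Disturbances can add in amplitude, so applying the construction $T$ times only
gives a bound quadratic in $T$. Our second result achieves linear growth, as in
the classical accounting of information.

\begin{mtheorem}[Adaptive reuse. Informally stated; see
Theorem~\ref{thm:many}]\label{m:many}
Fix $T$ and $N\ge m+6\sqrt T$. A curator who holds $N$ copies of an unknown state
can lend $m$ pool systems to each of $T$ coherently run learners with leakage at
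most $\kappa$, so that before every round and at the end
\[
  \mathrm{damage}\le 450\,T\kappa\,\frac{N}{N-m}.
\]
The learners may be chosen adaptively by an analyst who has quantum memory and
knows the state.
\end{mtheorem}

Hence $2m$ copies can serve $\Omega(m/k)$ arbitrary learners with $k$-qubit
hypotheses before one percent of the pool is damaged. Each of those learners
receives half of the pool.

Our third result shows that information is the right parameter.

\begin{mtheorem}[Converse bounds. Informally stated; see
Theorems~\ref{thm:opt} and~\ref{thm:law}]\label{m:converse}
\leavevmode
\begin{enumerate}[(a)]
\item For all $N>m\ge2$, some learner, prior and state attain the bound of
Theorem~\ref{m:one} up to a universal constant factor. The factor tends to $1$
as $N/m\to\infty$.
\item Fix a permutation-invariant learner and a state $\rho$. Let $\Delta_n$ be
the least damage on a pool of size $n$ when the repair may depend on $\rho$. Then
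\[
 \sum_{n>m}\frac{\Delta_n}{n}\;\le\; I(R^m;H)\;\le\;
 2\sum_{n\ge m}\frac{\Delta_n}{n}\log\frac{en^2}{\Delta_n}.
\]
\end{enumerate}
\end{mtheorem}

If each example is a pure test--train state with no classical part, then
$I(R^m;H)$ is the sum of the quantum mutual information and Holevo terms in
\cite[Theorem~1]{CGRSS24}. Part (b) gives that quantity a physical meaning.

\subsubsection{Applications}

\paragraph{Generalization on the training systems.}
Let the loss be an observable between $0$ and $\one$, and measure the empirical
risk on the returned pool. If the damage is $\Delta$, the expected empirical and
true risks differ by at most $\sqrt{2\Delta/N}$, and so do their square roots
(Corollary~\ref{cor:gen}). For a $k$-bit hypothesis and $N=2m+1$, the gap is at
most $\sqrt{k/m}$, and at most $k/m$ if the empirical risk vanishes. After $T$
adaptive rounds on $2m$ copies it is $O(\sqrt{Tk/m})$.

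\paragraph{Paying for the sample once.}
Many tasks need $m_0+m_1\log(1/\delta)$ copies for failure probability $\delta$,
where $m_0$ is much larger than $m_1$. Suppose that $T$ such tasks are chosen
adaptively, have $k$-bit answers, and tolerate a small perturbation of the
$d$-dimensional state. For constant tolerance and constant failure probability
per round, a pool of $O(m_0)+\tilde O(Tk\,m_1\log d)$ copies suffices
(Corollary~\ref{cor:valid} and Example~\ref{ex:once}). Fresh data would cost at
least $Tm_0$ copies.

\subsection{Discussion and outlook}

Our results assume independent copies, and they assume that nothing but the
hypothesis leaves the learner. Damage is an expectation, and it may be spread in
superposition over the pool. We do not claim that $N-k$ perfect copies can be set
aside. In particular, later learners in Theorem~\ref{m:many} see slightly damaged
data, and Corollary~\ref{cor:valid} needs a further assumption to conclude that
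they succeed.

\paragraph{Computational cost.}
Our repairs are defined by functional calculus on the whole pool, and we give no
bound on their gate complexity.

\begin{openproblem}
Determine which efficient learners have efficient repairs with damage polynomial
in the length of the hypothesis.
\end{openproblem}

\paragraph{Average information under composition.}
Theorem~\ref{m:one} charges the information cost at the true state, whereas
Theorem~\ref{m:many} charges worst-case leakage.

\begin{openproblem}
Find a state-independent curator whose damage is bounded by a state-dependent
information cost of the entire transcript.
\end{openproblem}

\section{Technical overview}

We first compare our bounds with classical stability and with earlier work on
quantum disturbance. We then outline the proofs.

\subsection{Classical $\to$ quantum: stability and disturbance}

Suppose that $\rho$ is diagonal, and that a procedure reads the pool in the
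computational basis and outputs $w$ with probability $f_w(z)$. The Kraus operators
$\sum_z\sqrt{f_w(z)}\,\ket z\bra z$ cause damage
$\sum_{i,w}\E\Var_{z_i}\sqrt{f_w}$, and no repair does better
(Lemma~\ref{lem:classical}). Here, then, damage is a Hellinger form of
replace-one stability. A short hypothesis need not be stable: the parity of $m$
uniform bits has damage $m/2$ when $N=m$. This is why spare copies are necessary.
The ideas of drawing the training set from a larger pool and of measuring
leave-one-out information come from classical learning theory
\cite{FS18,SZ20,Bla23}.

General quantum information--disturbance theorems \cite{KSW08,BDW16} control a
global distance or fidelity. They guarantee good recovery only when almost no
information is released. Hayden, Jozsa and Winter \cite{HJW02} study a
per-system fidelity for a known ensemble, but optimize over the measurement,
whereas our learner is prescribed. The state repair procedure of
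\cite{CMSZ21} restores the acceptance probability of one given test. Gentle
tomography \cite{BHL04} and the privacy-based approach of \cite{AR19} design
special measurements that barely disturb product states.

The closest work is \cite{COPW26}, from which we take the measure of damage. Its
authors bound the damage caused by smooth functions of the empirical mean of a
one-copy observable. They answer $T$ adaptive queries of this kind with
$O(\sqrt T/\varepsilon^2)$ copies. For non-adaptive queries,
$O(\log^2T/\varepsilon^2)$ copies suffice \cite{GPSTW26,JHL26}. We do not improve
those rates. Applied to an $m$-copy measurement, these methods treat $m$ copies as
one system, so their pool is a growing multiple of $m$. Our bounds apply to
arbitrary $m$-copy channels, run without added noise, on a pool of size $2m$ or
less.

\subsection{Proof overview}

By the uniqueness of Stinespring dilations, a repair can turn one dilation of the
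subsampled learner into any other. A dilation amounts to a factorization
$X^\dagger X$ of the learner's likelihood ratio. We look for a factor $X$ that is
close, for every $i$, to a factor that does not act on $A_i$.

Let $P_U$ be the likelihood ratio when the training set is drawn from
$U\subseteq[N]$. Then $P_U$ is the average of the $P_{U\setminus\{i\}}$ over
$i\in U$. Consequently the Jensen gaps of $x\log x$ for these averages telescope
over $|U|=m+1,\dots,N$, and their sum is bounded by the information cost.

To turn Jensen gaps into distances between factors, we need an inequality that
holds in the operator order, because the state is unknown. We obtain one by
replacing the square root with the factorization
$x=\int_0^\infty (x/(x+t))^2\,dt$. Telescoping controls only the sum over subset
sizes, so we choose the size $n$ at random. Weights proportional to $1/n$ cancel
the $n$ leave-one-out terms at that size and produce the constant $1/h(m,N)$.

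For adaptive reuse, the key observation is that a repair can be revised. After a
block of rounds, the curator regards the whole block as one learner and replaces
its dilation by a stable one. Leakage adds over rounds, so the new dilation costs
an amount linear in the length of the block. We nest such blocks in a binary tree,
as in the logarithmic method for data structures \cite{BS80}. At any time, the
past consists of at most one completed block per level, and their amplitudes form
a geometric series.

\section{Preliminaries and Notation}

Data, hypothesis and memory systems are finite-dimensional. A workspace may
contain a factor $L^2(0,\infty)$, of which only a finite-dimensional subspace is
ever occupied. We write $A^n=A^{\otimes n}$, $|Y|^2=Y^\dagger Y$,
$\varphi=\ket\varphi\bra\varphi$ and $U-i=U\setminus\{i\}$, and we often omit
identity factors. The adjoint of a channel $\Lambda$ is $\Lambda^*$. The slack
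satisfies
\begin{equation}\label{eq:h}
 h(m,N)\ge\log\frac{N+1}{m+1},\qquad h(m,N)\ge\frac{N-m}{N}.
\end{equation}

We write $D$ for the quantum relative entropy and
$F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$ for the fidelity. The following facts
are standard; see \cite{Wat18,Tom16}.
\begin{enumerate}[(F1)]
\item Two isometries that dilate the same channel into $H$ are related by an
isometry that does not act on $H$, after enlarging a workspace if necessary.
The same holds for two purifications of one state.
\item Fidelity does not decrease under channels, and
$\frac12\|\sigma-\tau\|_1\le\sqrt{1-F(\sigma,\tau)^2}$. For a bipartite state
$\tau$ and a unit vector $\ket\varphi$ in its first factor,
$F(\tau,\varphi\otimes\xi)=F(\bra\varphi\tau\ket\varphi,\xi)$.
\item By H\"older's inequality, $F(\sigma,\tau)^2\le\Tr[\sqrt\sigma\sqrt\tau]$. By
monotonicity of the Petz--R\'enyi divergences in their order,
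$2-2\Tr[\sqrt\sigma\sqrt\tau]\le D(\sigma\|\tau)\le\log\Tr[\sigma^2\tau^{-1}]$
whenever $\sigma$ is supported within the support of $\tau$.
\end{enumerate}

The quantum Wasserstein distance \cite{DMTL21} between states on $A^N$ is
\[
 \|\sigma-\tau\|_{W_1}=\min\Big\{\tfrac12\sum_i\|Y_i\|_1 :
 \sigma-\tau=\sum_iY_i,\ Y_i=Y_i^\dagger,\ \Tr_{A_i}Y_i=0\Big\}.
\]

\section{Framework and main results}

\subsection{Framework for reusing quantum data}

Fix a state $\rho$ on $A$ with purification $\ket\varphi_{RA}$. In the setting of
\cite{CGRSS24} with i.i.d.\ examples, the classical part of an example is a
diagonal register of $A$, and its test system is part of $R$. No procedure below
acts on $R$, so the choice of purification is immaterial.

\begin{definition}[Damage]
Let $Q_i=\one-\varphi_{R_iA_i}$. The \emph{damage} of a state $\tau$ on $(RA)^N$
and any further systems is $\Dam(\tau)=\sum_{i=1}^N\Tr[Q_i\tau]$.
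\end{definition}

\begin{definition}[Learners and implementations]
A \emph{learner} is a channel $\Lambda$ from $A^m$ to $H$. For $U\subseteq[N]$
with $|U|\ge m$, the channel $\Lambda_U$ from $A^N$ to $H$ applies $\Lambda$ to a
uniformly random ordered tuple of $m$ distinct systems in $U$. An
\emph{implementation} on a pool of size $N$ is a channel from $A^N$ to
$A^N\otimes H$ whose marginal channel into $H$ is $\Lambda_{[N]}$. Its damage at
$\rho$ is the damage of its output on $\varphi^{\otimes N}$.
\end{definition}

\begin{definition}[Information cost and leakage]\label{def:info}
A \emph{prior} is a full-rank state $\pi=\sum_w\pi_w\ket w\bra w$ on $H$. Let $H'$
be a copy of $H$. The \emph{density} of $\Lambda$ relative to $\pi$ is the
operator
\begin{equation}\label{eq:density}
 P=\sum_{w,w'}\frac{\Lambda^*(\ket w\bra{w'})}{\sqrt{\pi_w\pi_{w'}}}
 \otimes\ket w\bra{w'}\qquad\text{on }A^m\otimes H'.
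\end{equation}
The \emph{information cost} is
$\hat I(\rho)=\Tr[(\rho^{\otimes m}\otimes\pi)P\log P]$, and the \emph{leakage} is
$\kappa=\log\|P\|$.
\end{definition}

By Choi's theorem, $P\ge0$, and $\|P\|\le\lambda$ holds exactly when
$\lambda\Tr[\cdot]\pi-\Lambda$ is completely positive. Since $\Lambda^*$ is unital,
$\Tr[(\omega\otimes\pi)P]=1$ for every state $\omega$. Hence
$0\le\hat I(\rho)\le\kappa$. Both quantities are familiar. For full-rank $\rho$,
the cost $\hat I(\rho)$ is the Belavkin--Staszewski divergence \cite{BS82} of the
state on $R^mH$ from $\rho_R^{\otimes m}\otimes\pi$. The infimum of $\kappa$ over
priors is the max-information of the channel \cite{FWTB20}.

\begin{example}\label{ex:info}
\leavevmode
\begin{enumerate}[(i)]
\item If $\Lambda$ measures a POVM $\{E_w\}$ and outputs the result $W$, then
$P=\sum_w\pi_w^{-1}E_w\otimes\ket w\bra w$. As $E_w\log E_w\le0$, we get
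$\hat I(\rho)\le\E\log(1/\pi_W)$. For $K$ outcomes and the uniform prior,
$\kappa\le\log K$.
\item If moreover $\rho$ and the $E_w$ are diagonal in the computational basis,
then $\hat I(\rho)=\E_S D(\mathrm{law}(W|S)\|\pi)$, where $S$ is the classical
sample. This equals $I(S;W)$ when $\pi$ is the law of $W$.
\item If $\dim H=K$ and $\pi$ is uniform, then $P=K^2(\Lambda^*\otimes\id)(\Omega)$
for a maximally entangled projector $\Omega\le\one$. Hence $\kappa\le2\log K$.
\end{enumerate}
\end{example}

We will pass from factorizations of a density to dilations as follows. For a
linear map $X:A^n\otimes H'\to\mathcal K$, define
$X^\flat:A^n\to\mathcal K\otimes H$ by
\[
 X^\flat v=\sum_w\sqrt{\pi_w}\,X(v\otimes\ket w)\otimes\ket w .
\]
The map $X\mapsto X^\flat$ is linear, and
\begin{equation}\label{eq:flat}
 (X^\flat)^\dagger(\one\otimes\ket w\bra{w'})X^\flat
 =\sqrt{\pi_w\pi_{w'}}\,\bra w\,|X|^2\,\ket{w'} .
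\end{equation}
Thus, if $|X|^2$ is the density of a channel, then $X^\flat$ is an isometric
dilation of that channel.

\subsection{Damage bounds for a single learner}

For an operator $Y\ge0$ on a finite-dimensional space $\mathcal X$, define
\[
 \Xi(Y):\mathcal X\to\mathcal X\otimes L^2(0,\infty),\qquad
 (\Xi(Y)v)(t)=Y(Y+t)^{-1}v .
\]
Since $\int_0^\infty x^2(x+t)^{-2}dt=x$, we have $|\Xi(Y)|^2=Y$. Also,
$\Xi(\one\otimes Y)=\one\otimes\Xi(Y)$. The next lemma is an operator version of
the bound of Hellinger distance by relative entropy. The resolvent identity in its
proof is of the kind used to study the stability of data processing \cite{CV20}.

\begin{lemma}\label{lem:root}
Let $Y\ge0$ be a random operator with finitely many values, and let $\bar Y=\E Y$.
Then
\[
 \E\,|\Xi(Y)-\Xi(\bar Y)|^2\le\E[Y\log Y]-\bar Y\log\bar Y .
\]
\end{lemma}

\begin{proof}
For $t>0$, put $G=(Y+t)^{-1}$, $\bar G=(\bar Y+t)^{-1}$ and $Z=G-\bar G$. Since
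$Y(Y+t)^{-1}=\one-tG$, the left side equals $\int_0^\infty t^2\,\E[Z^2]\,dt$. Now
\[
 tZ^2\le Z(Y+t)Z=G-2\bar G+\bar G(Y+t)\bar G ,
\]
and the last expression has expectation $\E G-\bar G$. So the left side is at most
$\int_0^\infty t(\E G-\bar G)\,dt$. This integral equals the right side, because
\[
 x\log x=\int_0^\infty\Big(\frac{x}{1+t}-1+\frac{t}{x+t}\Big)dt\qquad(x\ge0)
\]
and the terms that are affine in $x$ cancel.
\end{proof}

For an ordered tuple $s$ of $m$ distinct indices in $[N]$, let $P_s$ denote $P$
acting on $A_{s_1}\cdots A_{s_m}H'$. Let $P_U$ be the average of $P_s$ over the
tuples in $U$. If $P$ is the density of $\Lambda$, then $P_U$ is the density of
$\Lambda_U$.

\begin{proposition}[Stable factorization]\label{prop:stable}
Let $P\ge0$ act on $A^m\otimes H'$, and let $N>m$. There are a workspace
$\mathcal E$ and linear maps $X,X_1,\dots,X_N:A^N\otimes H'\to A^N\otimes\mathcal E$
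with the following properties.
\begin{enumerate}[(i)]
\item $|X|^2=P_{[N]}$.
\item $X_i$ acts as the identity on $A_i$. Moreover, $|X_i|^2$ is a convex
combination of the $P_s$, with weights that depend only on $m$, $N$ and $i$.
\item For $s$ uniform among all tuples,
\[
 \sum_{i=1}^N|X-X_i|^2\le\frac{\E_s[P_s\log P_s]+\one-P_{[N]}}{h(m,N)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $h=h(m,N)$. Choose $n\in\{m+1,\dots,N\}$ with probability $1/(nh)$, and then
choose a uniformly random $U\subseteq[N]$ of size $n$. Let $p_U$ be the
probability of $U$, and define
\[
 X=\sum_U\sqrt{p_U}\,\Xi(P_U)\otimes\ket U,\qquad
 X_i=\sum_U\sqrt{p_U}\,\Xi(P_{U-i})\otimes\ket U .
\]
The workspace consists of $H'$, $L^2(0,\infty)$ and the register holding $U$. We
have $|X|^2=\sum_Up_UP_U=P_{[N]}$ and $|X_i|^2=\sum_Up_UP_{U-i}$. Each $P_{U-i}$
acts as the identity on $A_i$. This proves (i) and (ii).

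Let $S_n$ be the average of $P_U\log P_U$ over the sets of size $n$. If $|U|=n>m$,
then $P_U=\frac1n\sum_{i\in U}P_{U-i}$. Lemma~\ref{lem:root} therefore gives
\[
 \frac1n\sum_{i\in U}|\Xi(P_U)-\Xi(P_{U-i})|^2
 \le\frac1n\sum_{i\in U}P_{U-i}\log P_{U-i}-P_U\log P_U .
\]
The right side has average $S_{n-1}-S_n$ over the sets of size $n$. Indices
$i\notin U$ contribute nothing to $X-X_i$, so
\[
 \sum_{i=1}^N|X-X_i|^2\le\sum_{n=m+1}^N\frac{1}{nh}\,n\,(S_{n-1}-S_n)
 =\frac{S_m-S_N}{h}.
\]
Lemma~\ref{lem:root} also shows that $x\log x$ is operator convex, whence
$S_m\le\E_s[P_s\log P_s]$. Finally, $-x\log x\le1-x$ gives $-S_N\le\one-P_{[N]}$.
\end{proof}

The bound for one learner now follows.

\begin{theorem}[Repair after one learner]\label{thm:one}
Let $\Lambda$ be a learner on $m$ copies, let $\pi$ be a prior, and let $N>m$. There
is an implementation on a pool of size $N$, depending only on $\Lambda$, $\pi$ and
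$N$, whose damage at every state $\rho$ is at most $\hat I(\rho)/h(m,N)$. It can be
realized by running any given dilation of $\Lambda$ once, on a coherently chosen
tuple, and then applying a channel that does not act on the hypothesis.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:stable} to the density of $\Lambda$. By (i) and
\eqref{eq:flat}, $X^\flat$ dilates $\Lambda_{[N]}$, so discarding $\mathcal E$ gives
an implementation. Running the given dilation of $\Lambda$, controlled on a
uniform superposition of tuples, also dilates $\Lambda_{[N]}$. Fact (F1) supplies
the repair that converts this dilation into $X^\flat$.

Let $\Phi=\ket\varphi^{\otimes N}$. By (ii), $Q_iX_i^\flat\Phi=X_i^\flat Q_i\Phi=0$.
Using \eqref{eq:flat}, the damage is therefore
\[
 \sum_i\|Q_iX^\flat\Phi\|^2\le\sum_i\|(X-X_i)^\flat\Phi\|^2
 =\Tr\Big[(\rho^{\otimes N}\otimes\pi)\sum_i|X-X_i|^2\Big].
\]
Now insert (iii). In the state $\rho^{\otimes N}\otimes\pi$, each $P_s\log P_s$ has
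expectation $\hat I(\rho)$, and $\one-P_{[N]}$ has expectation zero.
\end{proof}

By \eqref{eq:h}, $h(m,2m+1)\ge\log2$. Together with Example~\ref{ex:info}, this gives
the bounds $k$ and $2k$ in Theorem~\ref{m:one}.

\subsection{Damage bounds for adaptively chosen learners}

\begin{definition}[Analyst and curator]
The \emph{curator} starts with a pool $A_1,\dots,A_N$ in the state
$\rho^{\otimes N}$. The \emph{analyst} starts with a quantum memory that is
uncorrelated with $(RA)^N$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}[(i)]
\item The analyst applies an instrument with finitely many outcomes to its memory.
The outcome $a_t=(\Lambda_t,\pi_t)$ describes a learner on $m$ copies and a prior,
and is sent to the curator.
\item The curator runs a dilation of $\Lambda_t$ on $m$ distinct pool systems, which
may be selected by a control register. The hypothesis $H_t$ joins the analyst's
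memory.
\item The curator applies a channel to its own registers, after which it again
holds a pool $A_1,\dots,A_N$.
\end{enumerate}
The analyst's strategy may depend on $\rho$. Damage refers to the overall state, so
it is averaged over the analyst's outcomes.
\end{definition}

\begin{theorem}[Adaptive reuse]\label{thm:many}
Let $T\ge1$ and $N\ge m+6\sqrt T$. There is a curator with the following property.
For every $\rho$, and for every analyst all of whose learners have leakage at most
$\kappa$, the damage immediately before each learner acts, and after the last
round, is at most
\[
 450\,T\kappa\,\frac{N}{N-m}.
\]
\end{theorem}

\begin{proof}
Let $q=\lceil\log_2T\rceil$, so that $2^q<2T$. At the end of round $T$, the curator
pads the interaction to $2^q$ rounds with learners that output nothing. We choose
integers $m=n_0<n_1<\dots<n_{q+1}=N$ in Step~4. The curator never discards a
workspace. We also purify the analyst, so that each outcome has one Kraus operator
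and is recorded in the memory. The overall state is then a vector.

\paragraph{Step 1: The curator.}
A \emph{block of level $\ell$} acts on $n_{\ell+1}$ systems and lasts for $2^\ell$
rounds. It is defined recursively.
\begin{enumerate}[(a)]
\item Prepare a selection register in the uniform superposition of the ordered
tuples of $n_\ell$ distinct systems.
\item Controlled on that register, act on the selected systems. If $\ell=0$, run a
dilation of the submitted learner. If $\ell>0$, run two blocks of level $\ell-1$ in
succession.
\item Let $a$ be the list of requests made during the block. Let $H^a$ and $\pi^a$ be
the tensor products of their hypothesis systems and of their priors. For this fixed
list, the operation in (b) defines a channel $\Theta^a$ from $A^{n_\ell}$ to $H^a$,
with density $P^a$ relative to $\pi^a$. Let $X^a$ and $X_i^a$ be the maps that
Proposition~\ref{prop:stable} gives for $P^a$ and the sizes $n_\ell<n_{\ell+1}$.
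Steps (a) and (b) together dilate the subsampled channel $\Theta^a_{[n_{\ell+1}]}$.
Use (F1) to convert this dilation into $(X^a)^\flat$.
\end{enumerate}
Step (c) depends only on requests already made. It acts only on the block's systems
and on registers created during the block. The curator runs one block of level $q$
on the whole pool.

\paragraph{Step 2: Leakage adds.}
Fix a level $\ell$ and a list $a$, and number the block's rounds from $1$. Let
$\Theta_j$ be the marginal of $\Theta^a$ on the first $j$ hypotheses. Then
$\Theta_j=(\id\otimes\Lambda_j)\circ\Upsilon_j$, where the channel $\Upsilon_j$
outputs the first $j-1$ hypotheses and the $m$ systems lent in round $j$. Tracing
those $m$ systems out of $\Upsilon_j$ gives $\Theta_{j-1}$. Since
$e^\kappa\Tr[\cdot]\pi_j-\Lambda_j$ is completely positive, so is
$e^\kappa\,\Theta_{j-1}(\cdot)\otimes\pi_j-\Theta_j$. By induction,
\begin{equation}\label{eq:leak}
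 \log\|P^a\|\le2^\ell\kappa,\qquad\text{and hence}\qquad
 P^a\log P^a\le2^\ell\kappa\,P^a .
\end{equation}

\paragraph{Step 3: A completed block is stable.}
Put $n=n_{\ell+1}$, and let $M$ be the analyst's memory at the start of the block.
Let $B_a$, with domain $H^a\otimes M$, be the product of the analyst's Kraus
operators along $a$. The curator never touches $M$ or a released hypothesis. We may
therefore move the analyst's operators after the curator's. The completed block acts
on $A^n\otimes M$ as the isometry $\bV$ below, which we compare with maps $\bV_i$:
\[
 \bV=\bigoplus_aB_a(X^a)^\flat,\qquad \bV_i=\bigoplus_aB_a(X_i^a)^\flat .
\]
Each $\bV_i$ acts as the identity on $A_i$. Define linear maps
\[
 \Gamma_a(Y)=\sum_{w,w'}\sqrt{\pi^a_w\pi^a_{w'}}\;
 \bra wY\ket{w'}\otimes\bra wB_a^\dagger B_a\ket{w'} ,
\]
whose values are operators on $A^n\otimes M$. By \eqref{eq:flat},
$|B_aZ^\flat|^2=\Gamma_a(|Z|^2)$ for every $Z$. In particular, $\Gamma_a$ is
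positive. By \eqref{eq:density}, we also have $|B_aG|^2=\Gamma_a(Y)$ whenever $G$
dilates a channel with density $Y$.

We claim that, for every tuple $s$ of $n_\ell$ distinct systems,
\begin{equation}\label{eq:norm}
 \sum_a\Gamma_a(P^a_s)=\one,\qquad\sum_a\Gamma_a(\one)=\one .
\end{equation}
For the first identity, run step (b) on the fixed tuple $s$ against the analyst.
This interaction is a composition of isometries. It equals $\bigoplus_aB_aG^a$,
where $G^a$ dilates the channel with density $P^a_s$. Hence
$\sum_a|B_aG^a|^2=\one$. For the second identity, apply the same argument to the
process that ignores the data and answers each request with a fresh copy of its
prior. That process has density $\one$ for every $a$.

The weights in Proposition~\ref{prop:stable}(ii) do not depend on $a$. So
\eqref{eq:norm} gives $|\bV_i|^2=\sum_a\Gamma_a(|X^a_i|^2)=\one$, and $\bV_i$ is an
isometry. Next, Proposition~\ref{prop:stable}(iii), \eqref{eq:leak} and
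\eqref{eq:norm} give
\[
 \sum_{i=1}^n|\bV-\bV_i|^2
 \le\frac{\sum_a\Gamma_a\big(2^\ell\kappa P^a_{[n]}+\one-P^a_{[n]}\big)}
 {h(n_\ell,n_{\ell+1})}
 =c_\ell\one,\qquad c_\ell:=\frac{2^\ell\kappa}{h(n_\ell,n_{\ell+1})}.
\]
For pool systems outside the block, set $\bV_i=\bV$. For every vector $\psi$ and every
$i\in[N]$,
\[
 \|Q_i\bV\psi\|\le\|\bV_iQ_i\psi\|+\|(\bV-\bV_i)\psi\|
 =\|Q_i\psi\|+\|(\bV-\bV_i)\psi\| .
\]
For a unit vector $\psi$, Minkowski's inequality now yields
\begin{equation}\label{eq:step}
 \sqrt{\Dam(\bV\psi)}\le\sqrt{\Dam(\psi)}+\sqrt{c_\ell}.
\end{equation}
The same holds when the block's systems are designated by the selection registers of
enclosing blocks. Indeed, those registers serve only as controls, so we can take
direct sums of $\bV$ and of $\bV_i$ over their values.

\paragraph{Step 4: Summing over levels.}
For $0\le\ell\le q$, let $g_\ell=\lfloor(N-m)2^{-(q-\ell)/2}/4\rfloor$. Since
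$N-m\ge6\sqrt T$ and $2^q<2T$, the argument of the floor is at least $1$. Hence
$g_\ell\ge(N-m)2^{-(q-\ell)/2}/8$. Also, $\sum_\ell g_\ell\le N-m$, because
$4(1-2^{-1/2})>1$. Put $n_{\ell+1}=n_\ell+g_\ell$ for $\ell<q$, and $n_{q+1}=N$. At
every level, \eqref{eq:h} gives $h(n_\ell,n_{\ell+1})\ge g_\ell/N$, so
\[
 c_\ell\le16\,T\kappa\,\frac N{N-m}\,2^{-(q-\ell)/2}.
\]

Consider the moment before learner $t$ acts. The first $t-1$ rounds form completed
blocks of distinct levels $\ell<q$, given by the binary expansion of $t-1$. The only
other operations so far are preparations of selection registers and the analyst's
latest instrument, and these do not change the damage. The initial damage is zero.
By \eqref{eq:step}, the current damage is at most
\[
 \Big(\sum_{\ell<q}\sqrt{c_\ell}\Big)^2
 \le\frac{16}{(2^{1/4}-1)^2}\,T\kappa\,\frac N{N-m}
 \le450\,T\kappa\,\frac N{N-m}.
\]
At the end, the interaction is one completed block of level $q$, and the damage is at
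most $c_q$.
\end{proof}

\begin{remark}
Suppose that all learners read their inputs in one fixed basis. Then all densities
and all factors are diagonal on the pool in that basis. The transcript is distributed
as if each learner were run on a data-independent random subset of one classical
sample. In this case, the protocol is ordinary data reuse.
\end{remark}

\subsection{Converse bounds}

Fix $\Lambda$ and $\rho$. For $n\ge m$, let $\Delta_n$ be the least damage at $\rho$
among all implementations on a pool of size $n$. The minimizer may depend on $\rho$.

\begin{theorem}[Optimality]\label{thm:opt}
\leavevmode
\begin{enumerate}[(a)]
\item Let $N>m$, $1\le r<m$ and $u>1$. There are a learner with a classical
hypothesis, a prior and a state for which $\hat I(\rho)\le r\log(e(2+uN/m))$ and
$\Delta_N\ge(1-1/u)r$.
\item Let $m<N\le2m$, and let $k$ be an integer with $1\le k\le N-m$. There are a
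learner with a $k$-bit hypothesis and a state for which
$\Delta_N\ge\frac{kN}{150(N-m)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

By \eqref{eq:h}, part (b) matches Theorem~\ref{thm:one} up to a constant when
$N\le2m$. Part (a) with $u=2$ does so when $N\ge2m$. With $u=\log(N/m)$, the ratio of
the lower bound to the upper bound tends to $1$ as $N/m\to\infty$.

\begin{remark}
These lower bounds do not depend on the choice to subsample. They apply to any
channel from $A^N$ to $A^N\otimes H$ whose hypothesis has the state
$\Lambda(\omega^{\otimes m})$ on every input $\omega^{\otimes N}$. Conjugating such a
channel by a random permutation preserves its damage. The result is an
implementation, because tensor powers of states span the permutation-invariant
operators.
\end{remark}

The next result holds for each learner and state, and not only in the worst case.

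\begin{theorem}[Mutual information as accumulated damage]\label{thm:law}
Let $\Lambda$ be invariant under permutations of its inputs. In the state
$(\id\otimes\Lambda)(\varphi^{\otimes m})$,
\[
 \sum_{n>m}\frac{\Delta_n}n\le I(R^m;H)
 \le2\sum_{n\ge m}\frac{\Delta_n}n\log\frac{en^2}{\Delta_n},
\]
where terms with $\Delta_n=0$ are zero.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
One cannot replace $\hat I(\rho)$ by $I(R^m;H)$ in Theorem~\ref{thm:one}, where the
repair must work for all states. The mutual information vanishes on every pure state.
Since isometries preserve inner products, an implementation with zero damage on two
non-orthogonal pure states gives the same hypothesis on both.
\end{remark}

\section{Applications}

\subsection{Generalization on the training systems}

Let $\tau$ be a state on $(RA)^N\otimes H$, and let $0\le L\le\one$ be a loss
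observable on $R\otimes A\otimes H$. The loss may involve a returned training system,
its test system, or both. Define the expected empirical and true risks by
\[
 \hat\cR=\frac1N\sum_{i=1}^N\Tr[L\,\tau_{R_iA_iH}],\qquad
 \cR=\Tr[L(\varphi\otimes\tau_H)].
\]
The second expression evaluates the hypothesis on a fresh example.

\begin{corollary}\label{cor:gen}
If $\Dam(\tau)\le\Delta$, then
\[
 |\cR-\hat\cR|\le\sqrt{2\Delta/N},\qquad
 \big|\cR^{1/2}-\hat\cR^{1/2}\big|\le\sqrt{2\Delta/N}.
\]
If $W$ is the outcome of a measurement on $H$, then also
$\E_W\|\tau_{A^N|W}-\rho^{\otimes N}\|_{W_1}\le\sqrt{2N\Delta}$.
\end{corollary}

\begin{proof}
Let $\omega$ be a state on $RA$ and a further system $C$, with
$\Tr[\varphi\,\omega]=1-\delta$. Then $\omega_0=\bra\varphi\omega\ket\varphi$ satisfies
$\omega_0\le\omega_C$. By (F2) and operator monotonicity of the square root,
\begin{equation}\label{eq:decouple}
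 F(\omega,\varphi\otimes\omega_C)
 =\Tr\sqrt{\omega_0^{1/2}\omega_C\,\omega_0^{1/2}}\ge1-\delta,
 \qquad\tfrac12\|\omega-\varphi\otimes\omega_C\|_1\le\sqrt{2\delta}.
\end{equation}
Apply this to $\omega=\frac1N\sum_i\tau_{R_iA_iH}$, for which $\delta\le\Delta/N$. The
trace distance bound gives the first claim. Measuring $\{L,\one-L\}$ gives two
Bernoulli distributions with fidelity at least $1-\delta$. Hence
$(\cR^{1/2}-\hat\cR^{1/2})^2\le2\delta$.

For the last claim, let $\tau'$ be the state conditioned on $W$. The difference
$\tau'_{A^N}-\rho^{\otimes N}$ is the sum over $i$ of
\[
 Y_i=(\tau'_{A_1\cdots A_i}-\tau'_{A_1\cdots A_{i-1}}\otimes\rho)
 \otimes\rho^{\otimes(N-i)} .
\]
We have $\Tr_{A_i}Y_i=0$, and \eqref{eq:decouple} gives
$\frac12\|Y_i\|_1\le\sqrt{2\Tr[Q_i\tau']}$. Sum over $i$, average over $W$, and apply
Cauchy--Schwarz.
\end{proof}

We may take $\Delta$ from Theorem~\ref{thm:one} or from Theorem~\ref{thm:many}. In the
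latter case, $H$ can be the analyst's entire memory. The corollary uses nothing about
how $\tau$ was produced. Moreover, damage is the mean of an observable that a data
provider who knows $\ket\varphi$ and holds $R^N$ can measure on the returned pool. Thus
any learner, trusted or not, that returns the pool with small damage has a small
expected generalization gap on it.

\subsection{Validity of adaptively chosen learners}

We next show that sufficiently confident learners remain correct on reused data. This
is a quantum counterpart of the description-length bound of \cite{DFH15}. The proof
uses a standard estimate for almost-i.i.d.\ states \cite{Ren07}.

Consider the curator of Theorem~\ref{thm:many}, and let $\Delta=450T\kappa N/(N-m)$ and
$d=\dim A$. Fix a round $t$. Suppose that every learner $\Lambda$ that can be submitted
in this round has a failure test on its hypothesis, which may depend on $\rho$. Let $E$
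be the image under $\Lambda^*$ of the effect that signals failure.

\begin{corollary}\label{cor:valid}
Let $r$ be an integer with $1\le r\le m$.
\begin{enumerate}[(a)]
\item Suppose that each such $E$ has $\Tr[E\omega]\le\delta$ for all states $\omega$
that are, up to a permutation, of the form $\rho^{\otimes(m-r)}\otimes\xi$. Then round
$t$ fails with probability at most $2\Delta/r+2\delta(em/r)^r$.
\item Suppose instead that each such $E$ has $\Tr[E\tilde\rho^{\otimes m}]\le\delta$,
where $\tilde\rho=(1-\frac rm)\rho+\frac rm\frac\one d$. Then round $t$ fails with
probability at most $2\Delta/r+2\delta(e^2dm^2/r^2)^r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Decompose the overall vector before learner $t$ acts according to the submitted learner
and the values of the selection registers. Let $\psi$ be one of these orthogonal
components, and let $s$ be the set of systems lent in it. This component contributes
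$\|E^{1/2}\psi\|^2$ to the failure probability. Write it as an orthogonal sum
\[
 \psi=\sum_{U\subseteq s}\psi_U,\qquad
 \psi_U=\prod_{i\in U}Q_i\prod_{i\in s\setminus U}(\one-Q_i)\,\psi .
\]
The terms with $|U|>r$ have total squared norm at most $r^{-1}\sum_i\|Q_i\psi\|^2$. If
$|U|\le r$, the marginal of $\psi_U$ on the lent systems is a multiple of a state of the
form in (a). So $\|E^{1/2}\psi_U\|^2\le\delta\|\psi_U\|^2$. There are at most $(em/r)^r$
such sets $U$, and Cauchy--Schwarz gives
\[
 \|E^{1/2}\psi\|^2\le\frac2r\sum_i\|Q_i\psi\|^2+2\delta(em/r)^r\|\psi\|^2 .
\]
Summing over the components proves (a). Part (b) follows from (a), because
\[
 \rho^{\otimes(m-r)}\otimes\xi
 \le\Big(1-\frac rm\Big)^{-(m-r)}\Big(\frac{dm}r\Big)^r\tilde\rho^{\otimes m}
 \le\Big(\frac{edm}r\Big)^r\tilde\rho^{\otimes m},
\]
where the first factor is read as $1$ if $r=m$.
\end{proof}

\begin{example}\label{ex:once}
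Let $\varepsilon,\beta\in(0,1)$ and $\kappa>0$. Suppose that every submitted learner has
leakage at most $\kappa$. Suppose also that it fails with probability at most
$e^{-(m-m_0)/m_1}$ on $m$ copies of any state within trace distance $\varepsilon$ of
$\rho$. Take $N=2m$ and $r=\lceil3600\,T\kappa/\beta\rceil$. By
Corollary~\ref{cor:valid}(b), each individual round fails with probability at most
$\beta$ as soon as
\[
 m\ge\max\Big\{6\sqrt T,\ \frac r\varepsilon,\
 m_0+m_1\Big(r\log(e^2dm^2)+\log\frac4\beta\Big)\Big\}.
\]
The term $m_0$ is paid once for all $T$ tasks.
\end{example}

\appendix
\section{Auxiliary Results and Proofs}\label{app}

\begin{lemma}\label{lem:classical}
Let $\rho=\sum_xp(x)\ket x\bra x$ and
$f_w(z)=\bra w\Lambda_{[N]}(\ket z\bra z)\ket w$. With $z\sim p^{\otimes N}$, every
implementation has damage at least
\[
 \sum_{i=1}^N\sum_w\E_{z_{-i}}\Var_{z_i}\sqrt{f_w(z)} .
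\]
\end{lemma}

\begin{proof}
Take $\ket\varphi=\sum_x\sqrt{p(x)}\ket x\ket x$, and let $V$ dilate the implementation.
Then $\|\bra w_HV\ket z\|^2=f_w(z)$. Pair $i$ passes the test with probability
\[
 \E_{z_{-i}}\sum_w\big\|\E_{z_i}\bra{z_i}_{A_i}\bra w_HV\ket z\big\|^2
 \le\E_{z_{-i}}\sum_w\Big(\E_{z_i}\sqrt{f_w(z)}\Big)^2 .
\]
Subtract this from $1=\E_{z_{-i}}\sum_w\E_{z_i}f_w(z)$, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
In both examples, $\rho$ is a distribution on a blank symbol $0$ and some further
symbols, each of which has probability $\theta$.

(a) Take $b=\lceil urN/m\rceil$ nonblank symbols and $\theta=r/(mb)$. The hypothesis
$W$ lists the number of occurrences of each nonblank symbol among the $m$ examples. Let
$\pi$ be its law, so that $\hat I(\rho)$ is the Shannon entropy of $W$. Each count has
mean $\mu=r/b$. Comparison with the geometric distribution bounds its entropy by
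$\mu\log(e(1+1/\mu))$. By subadditivity,
\[
 \hat I(\rho)\le r\log(e(1+b/r))\le r\log(e(2+uN/m)).
\]
Call a pair $(z_{-i},w)$ \emph{deficient} if, for some nonblank $x$, the count $w_x$
exceeds the number of occurrences of $x$ in $z_{-i}$. For such a pair, $f_w(z)=0$ unless
$z_i=x$. Hence $\Var_{z_i}\sqrt{f_w}=(1-\theta)\E_{z_i}f_w$. So the $i$th term in
Lemma~\ref{lem:classical} is at least $1-\theta$ times the probability that
$(z_{-i},W)$ is deficient. That event occurs whenever system $i$ is selected and carries
a nonblank symbol found nowhere else in the pool. This has probability
$\frac mN\frac rm(1-\theta)^{N-1}$. Therefore
\[
 \Delta_N\ge r(1-\theta)^N\ge r(1-N\theta)\ge r(1-1/u).
\]

(b) Take $k$ nonblank symbols and $\theta=1/(8(N-m))$, so that $p(0)\ge7/8$. The
hypothesis lists the parities of their counts. Fix $i$, a nonblank symbol $x$ and
$z_{-i}$. Let $j$ be the number of occurrences of $x$ in $z_{-i}$. Let $\nu_x$ be the
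total variation distance between the laws of $W$ for $z_i=0$ and for $z_i=x$.

Each system is left out with probability $\eta=(N-m)/N\le1/2$. If $z_i=0$, bit $x$ equals
$j\bmod2$ except with probability at most $j\eta$. If $z_i=x$, it equals $(j+1)\bmod2$
except with probability at most $(j+1)\eta$. Hence $\nu_x\ge1-(2j+1)\eta$. Since
$\E j\le N\theta=1/(8\eta)$, we get $\E\nu_x\ge1/4$, and so $\E\nu_x^2\ge1/16$.

Now use $\Var g=\sum_{x<y}p(x)p(y)(g(x)-g(y))^2$, keeping only the pairs that contain the
blank. Together with the comparison of Hellinger and total variation distances, this gives
\[
 \sum_w\Var_{z_i}\sqrt{f_w}
 \ge\frac{7\theta}8\sum_{x\ne0}\sum_w
 \Big(\sqrt{f_w(z_{-i},x)}-\sqrt{f_w(z_{-i},0)}\Big)^2
 \ge\frac{7\theta}8\sum_{x\ne0}\nu_x^2 .
\]
By Lemma~\ref{lem:classical}, $\Delta_N\ge7Nk\theta/128\ge kN/(150(N-m))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
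On a pool of size $n$, let $\sigma_U=(\id\otimes\Lambda_U)(\varphi^{\otimes n})$, which is
a state on $R^nH$. Let $I_n$ be the mutual information between $R^n$ and $H$ in
$\sigma_{[n]}$. By permutation invariance of $\Lambda$, we have $I_m=I(R^m;H)$.

\paragraph{Telescoping.}
For $n>m$, the state $\sigma_{[n]}$ is the average of the states $\sigma_{[n]-i}$. Each of
these is a product of $\rho_{R_i}$ with a state on the remaining systems, and has mutual
information $I_{n-1}$. All of them have the same marginals on $R^n$ and on $H$. Their
Holevo information is therefore
\[
 \chi_n:=\frac1n\sum_iD(\sigma_{[n]-i}\|\sigma_{[n]})=I_{n-1}-I_n .
\]
We check that $I_n\to0$, which is a form of the convex-split lemma \cite{ADJ17}. Let
$U_1,\dots,U_b$ be disjoint sets of size $m$, where $b=\lfloor n/m\rfloor$. Put
$\zeta=\rho_R^{\otimes n}\otimes\sigma_H$, and take inverses on supports. For $j\ne l$,
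tracing out $R^n$ gives
\[
 \Tr[\sigma_{U_j}\zeta^{-1}\sigma_{U_l}]=\Tr[\sigma_H\sigma_H^{-1}\sigma_H]=1 .
\]
For $j=l$, the trace is a finite constant $C$ that does not depend on $n$. The state
$\sigma_{[n]}$ is an average of permutations of $\frac1b\sum_j\sigma_{U_j}$. Convexity and
(F3) give $I_n=D(\sigma_{[n]}\|\zeta)\le\log(1+C/b)$. Hence
\begin{equation}\label{eq:tele}
 I(R^m;H)=\sum_{n>m}\chi_n .
\end{equation}

\paragraph{A nearly optimal repair.}
Write $\ket\varphi=\sum_x\sqrt{p(x)}\ket x_R\ket x_A$. For a state $\sigma$ on $R^nH$,
define the canonical purification
\[
 v(\sigma)=\sum_{z,w}\sqrt\sigma\,\ket{z,w}_{R^nH}\otimes\ket{z,w}_{A^nH'} .
\]
Then $\langle v(\sigma),v(\sigma')\rangle=\Tr[\sqrt\sigma\sqrt{\sigma'}]$ and
$v(\rho_{R_i}\otimes\xi)=\ket\varphi_i\otimes v(\xi)$. By symmetry,
$d_n=\|Q_iv(\sigma_{[n]})\|^2$ does not depend on $i$. Put $\delta_n=\Delta_n/n$. We claim
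that
\begin{equation}\label{eq:canonical}
 \delta_n\le d_n\le2\delta_n\qquad(n\ge m).
\end{equation}
Any dilation of $\Lambda_{[n]}$ produces a purification of $\sigma_{[n]}$. By (F1), a
repair converts it into $v(\sigma_{[n]})$. This proves the first inequality.

The second is trivial if $\delta_n=1$. Otherwise, let $\tau$ be the output of an optimal
implementation, and choose $i$ with $\Tr[Q_i\tau]\le\delta_n$. Let $\xi'$ be
$\bra\varphi_i\tau\ket\varphi_i$, normalized. By (F2),
$F(\tau,\varphi_i\otimes\xi')^2\ge1-\delta_n$. Tracing out $A^n$ gives a state $\xi$ with
$F(\sigma_{[n]},\rho_{R_i}\otimes\xi)^2\ge1-\delta_n$. By (F3),
\[
 1-d_n\ge\big|\langle v(\rho_{R_i}\otimes\xi),v(\sigma_{[n]})\rangle\big|^2
 \ge(1-\delta_n)^2\ge1-2\delta_n .
\]

\paragraph{Lower bound on the information.}
Let $n>m$. Since $Q_iv(\sigma_{[n]-i})=0$, fact (F3) gives
\[
 d_n\le\|v(\sigma_{[n]})-v(\sigma_{[n]-i})\|^2\le D(\sigma_{[n]-i}\|\sigma_{[n]}).
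\]
Averaging over $i$ and using \eqref{eq:canonical}, we get $\delta_n\le\chi_n$. Now apply
\eqref{eq:tele}.

\paragraph{Upper bound on the information.}
Let $n\ge m$, and consider the vectors $v_i=v(\sigma_{[n+1]-i})$ for $i\in[n+1]$. We have
$v_{n+1}=v(\sigma_{[n]})\otimes\ket\varphi$, and $v_i$ arises from it by swapping the pairs
$i$ and $n+1$. For $i\le n$, it follows that
\[
 \langle v_{n+1},v_i\rangle
 =\langle v(\sigma_{[n]}),\varphi_i\,v(\sigma_{[n]})\rangle=1-d_n .
\]
By symmetry, all distinct pairs of these vectors have this inner product. Put
$y=nd_n/(n+1)$. From the Gram matrix, the uniform mixture of the $v_i$ has one eigenvalue
$1-y$ and $n$ eigenvalues $y/n$. Its entropy bounds $\chi_{n+1}$ by data processing, so
\[
 \chi_{n+1}\le-(1-y)\log(1-y)+y\log\frac ny\le y\log\frac{en}y .
\]
The last expression is increasing for $y\in(0,n]$. By \eqref{eq:canonical},
$y\le y':=2n\delta_n/(n+1)$. Moreover, $y'\le n$ and $\delta_n\le y'\le2\delta_n$. Hence
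$\chi_{n+1}\le2\delta_n\log(en/\delta_n)$. Summing over $n\ge m$ and using \eqref{eq:tele}
completes the proof.
\end{proof}

\end{document}
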